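# Sharp Asymmetry of Precision and Recall for Convex Bodies and Log-Concave Distributions in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor Precision and Recall are standard scores for generative models. Khayatkhoei and AbdAlmageed (2023) argued that, with subexponentially many samples from a high-dimensional sphere, Precision tends to 1 inside the sphere and to 0 outside. They conjectured the same for the boundary of any compact set. We show that the conjecture fails for the hypercube. We then prove a corrected form, with finite-sample bounds, for every log-concave distribution and for the cone measure on the boundary of every convex body. With $N\le e^{cD}$ samples, where $D$ is the effective dimension, a contraction much larger than $\sqrt{\log N/D}$ drives Precision to 1, and an expansion much larger than $1/\sqrt{D\log N}$ drives it to 0. Both orders are optimal. For the sphere in $\mathbb R^d$ we find the exact limit at every growth rate of $N$. It shows that the original statements need a margin, and that the asymmetry lasts until about $d^{d/2}$ samples. Finally, we prove a guarantee for the symmetrized metrics.

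## 1. Introduction

Precision and Recall (Sajjadi et al., 2018; Kynkäänniemi et al., 2019) are meant to separate two failures of a generative model: producing unrealistic samples, and missing part of the data. Let $X_1,\dots,X_N$ be independent samples from a reference distribution $p_r$ on $\mathbb R^d$. Let $r_i$ be the Euclidean distance from $X_i$ to its $K$-th nearest neighbor among the other samples, and let $B_i=B(X_i,r_i)$ be the closed ball. For a generated distribution $p_g$,

$$\mathrm{Precision}(p_r,p_g)=p_g\Big(\bigcup_{i\le N}B_i\Big),\qquad \mathrm{Recall}(p_r,p_g)=\mathrm{Precision}(p_g,p_r).$$

Estimating Precision by a fraction of generated samples leaves its expectation unchanged.

Khayatkhoei and AbdAlmageed (2023), henceforth KA, found that these scores treat inward and outward errors very differently. Their Propositions 3.1 and 3.2 concern $p_r$ on a hypersphere and $\log N=o(d)$. They assert that Precision tends to 1 for absolutely continuous $p_g$ on the enclosed ball, and to 0 for such $p_g$ on a surrounding shell. KA conjectured an extension to boundaries of compact sets, and asked for non-asymptotic bounds.

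Our main contribution is a non-asymptotic theorem for all convex bodies and log-concave distributions, with transition widths of optimal order. Section 2 gives a counterexample to the conjecture, which suggests the right statement. Section 3 presents that statement and solves the spherical case exactly. Section 4 treats the symmetrized metrics of KA. Sections 5 and 6 discuss earlier work and open questions. Proofs are in the appendices.

## 2. A Motivating Counterexample

Let $p_r$ be uniform on the surface of $[-1,1]^d$, with $K$ fixed and $\log N=o(d)$. Then the asymmetry can be reversed:

- The uniform distribution on $[0.8,0.9]^d$ lies **inside** the cube, and its Precision tends to **0**.
- The uniform distribution on $[2,3]\times[-\frac12,\frac12]^{d-1}$ lies **outside** the cube, and its Precision tends to **1**.

Mixing in a vanishing fraction of another distribution gives examples whose supports are the whole cube or a whole surrounding shell.

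The informal reason is as follows. The samples have norm about $R=\sqrt{(d+2)/3}$, and are nearly orthogonal to each other and to any fixed $y$. So $r_i^2\approx2R^2$ and $|y-X_i|^2\approx|y|^2+R^2$, and coverage depends on whether $|y|<R$. For large $d$, the first example has $|y|\ge1.3R$ and the second has $|y|\le0.9R$. Theorem 3.1(c) below therefore proves both claims.

For general convex bodies this picture is inaccurate. Log-concave tails can be exponential, so a subexponential sample can contain points of norm far above $R$. Much of our work goes into controlling the balls around those points.

## 3. Sharp Asymmetry in High Dimensions

Throughout, $d\ge2$, $K$ is fixed, $N>K$, and $c,C$ denote positive constants that depend only on $K$. We call a distribution **convex** if it is one of the following:

- a distribution with a log-concave density and mean zero;
- the *cone measure* of a convex body $\Omega$ with barycenter zero, that is, the law of the radial projection onto $\partial\Omega$ of a uniform point of $\Omega$.

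For hyperspheres and hypercubes, the cone measure is the uniform surface measure. No symmetry, smoothness or isotropy is assumed. If $p_r$ has covariance $\Sigma$, define its radius $R$ and effective dimension $D$ by

$$R^2=\operatorname{tr}\Sigma,\qquad D=\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2}\in[1,d].$$

Write $R_g,D_g$ for the same quantities of $p_g$. We bound expectations. Since Precision lies in $[0,1]$, Markov's inequality turns these into high-probability bounds.

The first result identifies the sphere of radius $R$ as the dividing surface.

**Theorem 3.1.** *Let $p_r$ be convex, $p_g$ arbitrary, and $0<\epsilon\le1$. Put $\eta=C\log N/(\epsilon^2D)$. Then*

$$p_g\{|y|\le(1-\epsilon)R\}-\eta-\Delta_1\ \le\ \mathbb E\,\mathrm{Precision}\ \le\ p_g\{|y|<(1+\epsilon)R\}+\eta+\Delta_N .$$

*Here $\Delta_n=\mathbb P(\exists i\le n:\ |\langle X_i,Y\rangle|>c_1\epsilon|X_i||Y|)$, where $Y\sim p_g$ is independent of the sample and $c_1>0$ is an absolute constant. Moreover:*

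*(a) For every $p_g$, $\ \Delta_n\le Cn\exp(-c\epsilon R/\|\Sigma\|_{\rm op}^{1/2})\le Cn\exp(-c\epsilon D^{1/4})$.*

*(b) If $p_g$ is convex, then $\Delta_n\le C\log(2n)/(\epsilon^4\min(D,D_g))$.*

*(c) If $p_r$ is uniform on a hypersphere or on the surface of a hypercube, then $\Delta_n\le Cne^{-c\epsilon^2d}$ for every $p_g$.*

*Proof.* In Appendix A.

In particular, take any two convex distributions with $\log N=o(\min(D,D_g))$. The pair (Precision, Recall) tends to $(1,0)$ if $\limsup R_g/R<1$, and to $(0,1)$ if $\liminf R_g/R>1$. In this regime the metrics only report which distribution has the larger total variance.

The synthetic and feature-scaling experiments of KA dilate the reference distribution about its mean. Let $\Pi(s)$ be the expected Precision when $p_g$ is the law of $sX$, with $X\sim p_r$ and $s>0$. The expected Recall is then $\Pi(1/s)$.

**Theorem 3.2.** *Let $p_r$ be convex, $\log N\le cD$, and $0<\epsilon\le1$. Then*

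$$\Pi(s)\ge1-\frac{C\log N}{\epsilon^2D}\quad\text{for }s\le1-\epsilon,\qquad\quad \Pi(s)\le\frac{C}{\epsilon\sqrt{D\log N}}\quad\text{for }s\ge1+\epsilon.$$

*Proof.* In Appendix B.

The inner margin grows with $N$, while the outer margin shrinks. The next results show that both behaviors occur.

Let $f$ be the density of one coordinate of a uniform point on the unit sphere, and let $F(x)=\int_x^\infty f$. Define $t$ by $F(t)=1/N$, and put $h=Nf(t)$.

**Theorem 3.3.** *Let $p_r$ be uniform on the unit sphere, and let $d,N\to\infty$ at arbitrary rates. For every $s_0>0$, uniformly in $s\ge s_0$,*

$$\Pi(s)=1-\exp\Big(-\frac{\Gamma(K+1/s)}{\Gamma(K)}\,e^{b(s)/s}\Big)+o(1),\qquad b(s)=\frac h2(1-s)(1+s-2t).$$

**Corollary 3.4.** *In the setting of Theorem 3.3:*

*(a) If $\log N=o(d)$, then $\Pi(1+u/\sqrt{2d\log N})\to1-\exp(-Ke^{-u})$, locally uniformly in $u\in\mathbb R$.*

*(b) Suppose $(\log N)/d\to\alpha\in(0,\infty)$, and put $s_\alpha=2\sqrt{1-e^{-2\alpha}}-1$. For fixed $s>0$, $\Pi(s)\to1$ if $s_\alpha<s<1$, and $\Pi(s)\to0$ if $s<s_\alpha$ or $s>1$.*

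*(c) The asymmetry $\sup_{0<\epsilon\le1/2}|\Pi(1-\epsilon)-\Pi(1+\epsilon)|$ tends to 1 if $dN^{-2/(d-1)}\to\infty$, and to 0 if $dN^{-2/(d-1)}\to0$.*

*Proofs.* In Appendix C.

**Proposition 3.5.** *Let $p_r$ be standard Gaussian, $N\to\infty$, $\log N=o(d)$, and $0\le\kappa<\sqrt3-\sqrt2$. Then $\Pi(1-\kappa\sqrt{\log N/d})\to0$.*

*Proof.* In Appendix D.

Both examples have $D=d$. Proposition 3.5 shows that the inner margin in Theorem 3.2 has optimal order, and Corollary 3.4(a) shows the same for the outer margin. By (b), saturation throughout the interior fails once $\log N$ is a large multiple of $D$. By (c), exponentially many samples still do not restore symmetry. That happens only around $N=d^{d/2}$.

**Comparison with the original propositions.** Propositions 3.1 and 3.2 of KA have no margin, and as stated they are false. For uniform $p_r$ on the unit sphere, rotation invariance gives $\mathbb E\,\mathrm{Precision}=\mathbb E\,\Pi(|Y|)$. If $Y$ is uniform on the unit ball, then $|Y|=1-O_{\mathbb P}(1/d)$. For $N\to\infty$ with $\log N=o(d)$, Corollary 3.4(a) therefore gives the limit $1-e^{-K}$ instead of 1. The same limit holds, instead of 0, for a density on $1\le|y|\le2$ with mass $1-o(1)$ on $|y|\le1+1/d$. The original proofs treat a cap of Euclidean radius $R\sqrt2$ as exponentially small, but this cap is a hemisphere. Theorem 3.1(c) recovers the intended conclusion for uniform $p_r$ and every $p_g$ that keeps a margin from the sphere.

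## 4. Guarantees for Symmetric Precision and Recall

Draw $N$ generated samples. KA define cPrecision as the fraction of them whose own $K$-nearest-neighbor ball contains a real sample. They set symPrecision $=\min(\text{Precision},\text{cPrecision})$, and define symRecall by exchanging the two distributions. They observed experimentally that these scores decay on both sides of the reference. This holds for every convex distribution.

**Proposition 4.1.** *Let $p_r$ be convex and let $p_g$ be its dilation by $s>0$. If $0<\epsilon\le1$ and $|s-1|\ge\epsilon$, then symPrecision and symRecall have expectation at most $C\epsilon^{-1}\sqrt{\log N/D}$.*

*Proof.* In Appendix E.

The scores need not be large at $s=1$. By Proposition 3.5 with $\kappa=0$, both tend to 0 for a perfect model of a Gaussian.

## 5. Related Works

**Nearest-Neighbor Metrics.** The closest work is KA, to whom the phenomenon and the symmetrized metrics are due. Naeem et al. (2020) computed the expected Density and Coverage for identical distributions, and we use the underlying identity $\mathbb E\,p_r(B_i)=K/N$. Salvy et al. (2026) relate failures of these metrics to hubness, and show experimentally that symmetrization fails for mixtures of spheres. Vashist et al. (2026) give a finite configuration on which ball-based metrics fail. We know of no earlier bounds of the type in Theorems 3.1 and 3.2.

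**Distance Concentration and Hubs.** The near-orthogonality picture of Section 2 appears in Hall et al. (2005) for fixed sample size. Newman et al. (1983) and Newman and Rinott (1985) found Poisson and degenerate limits for nearest-neighbor counts under iterated limits. These anticipate the case $s=1$ of Theorem 3.3 and Proposition 3.5. The bias of nearest neighbors toward the mean is studied by Radovanović et al. (2010) and Chen (2026). Pronzato and Zhigljavsky (2026) apply extreme-value theory to the distance from a point to a random sample on a concentric sphere.

**Log-Concave Measures.** We rely on two recent preprints: the variance bound of Letwin (2026) and the lower-deviation bound of Brazitikos and Milman (2026). Both continue the work of Klartag–Lehec and Chen–Klartag on the thin-shell problem. Lemma A.2 projects to a dimension comparable to the logarithm of the inverse probability being estimated. We borrow this idea from Paouris (2006) and Mendelson et al. (2016).

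## 6. Conclusion

For convex distributions, the asymmetry of Precision and Recall is governed by total variance and effective dimension, and the inside of the support can differ from the region that Precision rewards. We found the optimal orders of both margins, and the exact profile for spheres. Three questions remain. First, we have not tracked the dependence on a growing $K$. Second, our boundary results concern cone measure, and leave open surface measure on general convex bodies, as well as nonconvex supports. Third, we do not know whether the asymmetry lasts to superexponential $N$ for all isotropic convex distributions.

## A. Proof of Theorem 3.1

We first transfer concentration estimates to cone measures. We then show that the ball around a far-out sample cannot reach nearly orthogonal directions. The theorem follows by comparing squared distances. In Appendices A, B and E we scale so that $R=1$.

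A log-concave measure satisfies $\mu((1-\theta)A+\theta B)\ge\mu(A)^{1-\theta}\mu(B)^\theta$, and log-concavity is preserved by linear images and independent sums. We use four known facts about a centered log-concave vector $Z$ with covariance $S$.

- **(F1)** $\operatorname{Var}|Z|^2\le8\operatorname{tr}S^2$. This is Letwin (2026, Theorem 1.2), applied to $S^{-1/2}Z$ with the matrix $S$.
- **(F2)** For $0<\delta<1$, $\ \mathbb P(|Z|^2\le(1-\delta)\operatorname{tr}S)\le\exp\big(-\frac{\delta^2(\operatorname{tr}S)^2}{16\operatorname{tr}S^2}\big)$. This is Brazitikos and Milman (2026, Theorem 1.2), together with $\delta+(1-\delta)\log(1-\delta)\ge\delta^2/2$.
- **(F3)** If a seminorm satisfies $\mathbb P(\|Z\|>v)\le\alpha\le\frac14$, then $\mathbb P(\|Z\|>uv)\le(\frac{\alpha}{1-\alpha})^{(u+1)/2}$ for $u\ge1$ (Borell, 1974).
- **(F4)** $\mathbb P(\langle x,Z\rangle\ge0)\ge1/e$ for every $x$ (Grünbaum's inequality; see Lovász and Vempala, 2007).

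To a vector $X$ with a convex distribution we attach a log-concave vector $\tilde X=UX$, whose law we call $\mu$. If $X$ is log-concave, take $U=1$. If $X$ has the cone measure of $\Omega$, take $U$ independent of $X$ with $\mathbb P(U\le u)=u^d$ on $[0,1]$. By polar integration, $\tilde X$ is then uniform on $\Omega$. In both cases

$$\operatorname{Cov}\tilde X=(\mathbb EU^2)\Sigma,\qquad \mathbb EU^2\ge\tfrac d{d+2},\qquad \mathbb P(U\ge1-\tfrac1d)\ge\tfrac12 .$$

In particular, $\mathbb P(\|X\|>v)\le2\,\mathbb P(\|\tilde X\|>v/2)$ for every seminorm. We also use repeatedly that $\min(1,Cne^{-cx})\le C'\log(2n)/x$, and that $\mathbb E\langle X,X'\rangle^2=1/D$ for an independent copy $X'$.

**Lemma A.1.** *Let $X,Y$ be independent, with convex distributions of radius 1 and effective dimension at least $D$. Let $0<\delta<1$.*

*(i) $\operatorname{Var}|X|^2\le8/D$.*

*(ii) $\mathbb P(|X|>v)\le Ce^{-cv}$ for $v>0$, and $\mathbb P(|X|>12)\le C/D^2$.*

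*(iii) For $(a,b)\ne(0,0)$, $\ \mathbb P\big(|aX+bY|^2\le(1-\delta)(a^2+b^2)\big)\le Ce^{-c\delta^2D}$.*

*(iv) If $\delta^2D\ge240$, then $\mathbb P(\langle x,X\rangle\ge0,\ |X|^2\le1+\delta)\ge\frac13$ for every $x$.*

*Proof.* Conditioning on $X$ gives $\operatorname{Var}|\tilde X|^2\ge(\mathbb EU^2)^2\operatorname{Var}|X|^2$, so (F1) gives (i). Hence $\mathbb P(|\tilde X|>2)\le\min(\frac14,\frac1D)$, and (F3) gives (ii). Part (iv) follows from (F4), (i) and Chebyshev's inequality.

For (iii), normalize $a^2+b^2=1$. We may assume $\delta\ge16/d$, since otherwise $\delta^2D$ is bounded. By (ii), $|X|,|Y|\le\delta d/8$ except with probability $Ce^{-c\delta d}\le Ce^{-c\delta^2D}$. Suppose these bounds hold and $|aX+bY|^2\le1-\delta$. With conditional probability at least $\frac14$, both radial factors are at least $1-1/d$. Then $Z=a\tilde X+b\tilde Y$ satisfies

$$|Z|\le1-\delta/2+(|X|+|Y|)/d\le1-\delta/4 .$$

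The covariance $S$ of $Z$ has $\operatorname{tr}S\ge1-2/d\ge1-\delta/8$ and $\operatorname{tr}S^2\le1/D$. So the last event implies $|Z|^2\le(1-\delta/8)\operatorname{tr}S$, and (F2) applies. ∎

**Lemma A.2.** *Let $Z\sim\mu$ be log-concave with $\mathbb E|Z|^2\le1$, and let $M=10^5$. For every integer $k\ge1$, the set $A=\{x:\mu(B(x,M))\le M^{-k}\}$ has $\mu(A)\le e^{-k}$.*

*Proof.* Let $G$ be a $k\times d$ matrix with independent $\mathcal N(0,1/k)$ entries. With probability at least $\frac12$ we have $\mathbb E[|GZ|^2\mid G]\le2$. Fix such a $G$. The law $\nu$ of $GZ$ is log-concave, and $\nu(B(0,2))\ge\frac12$.

Take a maximal 1-separated set $\{z_j\}$ in $\mathbb R^k$, and a Borel partition into cells $Q_j\subset B(z_j,1)$. Log-concavity gives $\nu(B(z_j/2,3/2))\ge(\nu(Q_j)/2)^{1/2}$. A point $w$ lies in this ball only if $|z_j-2w|\le3$. By volume comparison, this holds for at most $7^k$ indices. Therefore

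$$\sum_j\nu(Q_j)^{1/2}\le\sqrt2\cdot7^k .$$

Put $a_j=\mu(A\cap G^{-1}Q_j)\le\nu(Q_j)$. By Hölder's inequality,

$$\mu(A)^3\le\Big(\sum_j a_j^{1/2}\Big)^2\sum_j a_j^2\le2\cdot49^k\sum_j a_j^2 .$$

Let $Z'$ be an independent copy of $Z$. The cells have diameter at most 2, so averaging over $G$ gives

$$\mu(A)^3\le4\cdot49^k\;\mathbb P\big(Z\in A,\ |G(Z-Z')|\le2\big).$$

By the definition of $A$, $\ \mathbb P(Z\in A,\ |Z-Z'|\le M)\le M^{-k}$. For a fixed vector with $|v|>M$, the Chernoff bound $\mathbb P(\chi^2_k\le ku)\le(eu)^{k/2}$ gives $\mathbb P(|Gv|\le2)\le(4/M)^k$. Hence $\mu(A)^3\le8(196/M)^k\le e^{-3k}$. ∎

**Lemma A.3.** *There are absolute constants $\gamma_0\in(0,1)$ and $C_0>12$ with the following property. Let $p_r$ be convex and $\log N\le cD$. With probability at least $1-C/D$, for all $i$ and $y$,*

$$y\in B_i\ \text{ and }\ |\langle y,X_i\rangle|\le\gamma_0|y||X_i|\quad\Longrightarrow\quad|X_i|\le C_0 .$$

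*Proof.* Put $\theta=1/(8\log M)$, $\gamma_0=\theta/2$ and $C_0=16(M+2)/\theta$. If $N\le D$, Lemma A.1(ii) shows that all $|X_i|\le12$ with the required probability. So assume $N>D$.

Consider the independent vectors $\tilde X_i=U_iX_i$. Apply Lemma A.2 with $k=\lceil2\log N\rceil\le4\log N$. Except with probability $1/N$, every $x=\tilde X_i$ has $\mu(B(x,M))>M^{-k}$. Also $\mu(B(x,|x|+2))\ge\frac34$. Interpolating between these two balls,

$$\mu\big(B(x,(1-\theta)|x|+M+2)\big)\ge\tfrac34M^{-k\theta}\ge\tfrac34N^{-1/2}.$$

By a binomial tail bound and a union bound, except with probability $C/N$, every $\tilde X_i$ has $K$ other points $\tilde X_j$ within distance $(1-\theta)|\tilde X_i|+M+2$. These points satisfy $|\tilde X_j|\le2|X_i|+M+2$.

Except with probability $N(1+\theta/8)^{-d}\le C/D$, we also have $|X_j-\tilde X_j|\le\frac\theta8|\tilde X_j|$ for all $j$. The triangle inequality then gives

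$$r_i\le(1-\tfrac{5\theta}8)|X_i|+2(M+2)\quad\text{for all }i.$$

If $|X_i|>C_0$, this implies $r_i\le(1-\gamma_0)|X_i|$. The angle condition gives $|y-X_i|^2\ge(1-\gamma_0^2)|X_i|^2>r_i^2$, so $y\notin B_i$. ∎

We now prove the theorem. Put $c_1=\min(\gamma_0,1/(2C_0))$ and $\gamma=c_1\epsilon$. For the two main inequalities we may assume that $\epsilon^2D/\log N$ exceeds a large constant, since otherwise $\eta\ge1$.

**Lower bound.** By Lemma A.1(i),(iii), we have $|X_1|^2\le1+\gamma$ and $r_1^2\ge2-\gamma$, except with probability $C/(\gamma^2D)+CNe^{-c\gamma^2D}\le\eta$. Suppose also that $|Y|\le1-\epsilon$ and $|\langle X_1,Y\rangle|\le\gamma|X_1||Y|$. Then

$$|Y-X_1|^2\le(1-\epsilon)+4\gamma+(1+\gamma)\le2-\gamma,$$

so $Y\in B_1$.

**Upper bound.** Let $\pi(x)=\mathbb P(|X|^2>1+\gamma\text{ or }\langle x,X\rangle<-\gamma)$. Lemma A.1(iv) gives $\pi\le\frac23$, and Chebyshev's inequality gives $\mathbb E\pi(X_1)\le9/(\gamma^2D)$. If $r_i^2>|X_i|^2+1+3\gamma$, then at least $N-K$ other samples satisfy the event defining $\pi(X_i)$. The probability that this happens for some $i$ is at most

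$$N\binom{N-1}{K-1}\Big(\frac23\Big)^{N-K-1}\mathbb E\pi(X_1)\le\frac C{\gamma^2D}.$$

Exclude this event, the exceptional event of Lemma A.3, and the event defining $\Delta_N$. If now $Y\in B_i$, then $|X_i|\le C_0$, and so

$$|Y|(|Y|-\epsilon)\le|Y|^2-2\langle Y,X_i\rangle\le r_i^2-|X_i|^2\le1+3\gamma<1+\epsilon .$$

This forces $|Y|<1+\epsilon$.

**Parts (a) and (c).** Conditioning on $Y$,

$$\Delta_n\le n\,\mathbb P(|X|<\tfrac12)+n\sup_{|u|=1}\mathbb P(|\langle X,u\rangle|>\gamma/2).$$

The first probability is at most $Ce^{-cD}$. By (F3), the second is at most $C\exp(-c\gamma/\|\Sigma\|_{\rm op}^{1/2})$. Since $1/D\le\|\Sigma\|_{\rm op}\le D^{-1/2}$, this proves (a). For the sphere, the second probability is at most $2e^{-d\gamma^2/8}$ by the standard cap bound. For the cube, it is at most $Ce^{-c\gamma^2d}$ by Hoeffding's inequality for $\tilde X$. This proves (c).

**Part (b).** Rescale $Y$ to radius 1 and put $D'=\min(D,D_g)$. Except with probability $C/(\gamma^4D')$, we have $\big||Y|^2-1\big|\le\gamma^2/16$. Suppose this holds, that $|\langle X,Y\rangle|>\gamma|X||Y|$, and that $2^j\le|X|<2^{j+1}$ with $j\ge-1$. Put $a=\gamma2^{-j-2}$ and $z=a|X|\in[\gamma/4,\gamma/2)$. For one choice of sign,

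$$|Y\pm aX|^2\le|Y|^2-z(\gamma-z)\le1-\gamma^2/8 .$$

By Markov's inequality and Lemma A.1(iii), the joint event has probability at most

$$\min(4^{-j},Ce^{-c\gamma^4D'})\le C2^{-j}e^{-c\gamma^4D'/2}.$$

Sum over $j$, add $\mathbb P(|X|<\frac12)$, and take a union bound over the $n$ samples. This gives

$$\Delta_n\le\frac C{\epsilon^4D'}+Cne^{-c\epsilon^4D'},\tag{1}$$

which implies (b). ∎

## B. Proof of Theorem 3.2

The inner bound follows from Theorem 3.1. For the outer bound we use that the masses of the $N$ balls sum to $K$ in expectation. A slight contraction of the distribution raises the mass of a typical ball from about $1/N$ to a constant. Concavity then forces a slight expansion to lower it at a comparable exponential rate.

Below, $uB=\{ux:x\in B\}$ denotes dilation about the origin.

**Lemma B.1.** *Let $p$ be convex, with attached log-concave measure $\mu$. Let $s=1+\epsilon$ with $0<\epsilon\le1$, and let $\kappa>0$. Suppose a ball $B$ satisfies*

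$$p(\partial B)=p(\partial B/s)=0,\qquad0<\beta:=p(B)\le\tfrac16,\qquad\mu((1+\kappa)B)\ge\tfrac13 .$$

*Then $p(B/s)\le\beta\max\{(6\beta)^{\epsilon/(4\kappa)},\,e^{-\epsilon d/8}\}$.*

*Proof.* The interior of $B$ meets the support of $\mu$, so $\mu(B)>0$. Since $B$ is convex, $u\mapsto\log\mu(uB)$ is concave. Compare its values at $1/s$, $1$ and $1+\kappa$, using $1-1/s\ge\epsilon/2$. This gives

$$\frac{\mu(B/s)}{\mu(B)}\le(3\mu(B))^{\epsilon/(2\kappa)}\qquad\text{whenever }\mu(B)\le\tfrac13.\tag{2}$$

This settles the case $p=\mu$.

Let $p$ be the cone measure of $\Omega$, and put $g(u)=p(B/u)$. Define $w$ by

$$w(u)^d=\frac{\operatorname{vol}(B\cap u\Omega)}{\operatorname{vol}\Omega}=u^d\mu(B/u)=d\int_0^uv^{d-1}g(v)\,\mathrm dv .$$

By the Brunn–Minkowski inequality, $w$ is concave where it is positive, which includes a neighborhood of $[1,\infty)$. By the boundary assumptions, $g$ is continuous at $1$ and at $s$. At these two points $w$ is therefore differentiable, with $g(u)=(w(u)/u)^{d-1}w'(u)$. Since $w'(s)\le w'(1)$,

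$$\frac{p(B/s)}{p(B)}\le\Big(\frac{w(s)}{s\,w(1)}\Big)^{d-1}=\Big(\frac{\mu(B/s)}{\mu(B)}\Big)^{1-1/d}.\tag{3}$$

If $\mu(B)\le2\beta$, then (2) and (3) bound this ratio by $(6\beta)^{\epsilon/(4\kappa)}$. Otherwise $w'(1)/w(1)=\beta/\mu(B)<\frac12$, and concavity gives

$$\frac{w(s)}{s\,w(1)}\le\frac{1+\epsilon/2}{1+\epsilon}\le1-\frac\epsilon4 .$$

Then (3) bounds the ratio by $e^{-\epsilon d/8}$. ∎

**Inner bound and small samples.** When $p_g$ is a dilation of $p_r$, Chebyshev's inequality for $\langle X,X'\rangle$ and for $|X|^2$ gives $\Delta_n\le Cn/(\epsilon^2D)$. Apply Theorem 3.1 with $\epsilon/2$, together with Lemma A.1(i). This gives the inner bound, and also

$$\Pi(s)\le CN/(\epsilon^2D)\qquad\text{for }s\ge1+\epsilon.\tag{4}$$

Put $q=\log N$ and $\lambda=\epsilon\sqrt{Dq}$. It remains to show $\Pi(s)\le C/\lambda$ for $s\ge1+\epsilon$, and we may assume $\lambda\ge1$. If $N^2<\lambda$, then (4) gives $\Pi(s)\le CNq/\lambda^2\le C/\lambda$. So assume $N^2\ge\lambda$.

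Note that $\lambda\le\epsilon D$. Define $\delta>0$ by $\delta^2D=\max(C_1q,\lambda/16)$, where $C_1$ is a large constant. If the constant in $q\le cD$ is small enough, then $\delta\le\frac14$. Call $B_i$ *regular* if $|X_i|^2\le1+\delta$ and $r_i^2\ge2-\delta$.

**Reduction to one ball.** Let $Y\sim p_r$ be independent of the sample. By Lemmas A.1 and A.3, and by (1) with $\epsilon=1$, the following hold except with probability $C/D\le C/\lambda$:

- the implication of Lemma A.3;
- $|Y|\ge\frac12$;
- $|\langle Y,X_i\rangle|\le c_1|Y||X_i|$ for all $i$.

On this event, $sY\in B_i$ implies $|X_i|\le C_0$, and hence $\langle Y,X_i\rangle\le|Y|/2\le|Y|^2$. So $u\mapsto|uY-X_i|$ is nondecreasing for $u\ge1$, and both $Y$ and $(1+\epsilon)Y$ lie in $B_i$. Writing $\beta=p_r(B_1)$, we get

$$\Pi(s)\le\frac C\lambda+N\,\mathbb E\big[\beta;\ B_1\text{ irregular}\big]+N\,\mathbb E\big[p_r(B_1/(1+\epsilon));\ B_1\text{ regular}\big].\tag{5}$$

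Two distinct spheres meet in a $p_r$-null set, so only countably many spheres have positive mass. Since $p_r$ has no atoms, almost surely none of them is centered at $X_1$ or at $X_1/(1+\epsilon)$. Hence the boundary assumptions of Lemma B.1 hold. Also, given $X_1$, the variable $\beta$ is the $K$-th smallest of $N-1$ independent uniform variables, and has mean $K/N$.

**Irregular balls.** If $r_1^2<2-\delta$, then $\beta\le p_r(B(X_1,\sqrt{2-\delta}))$. So the second term of (5) is at most

$$K\,\mathbb P(|X|^2>1+\delta)+N\,\mathbb P(|X-X'|^2\le2-\delta)\le\frac C{\delta^2D}+CNe^{-c\delta^2D}\le\frac C\lambda .$$

**Regular balls.** Fix a regular $B_1$. By Lemma A.1(iv), with probability at least $\frac13$ an independent $\tilde X$ satisfies $\langle X_1,\tilde X\rangle\ge0$ and $|\tilde X|^2\le1+\delta$. Since $\delta\le\frac14$, on this event

$$\Big|\frac{\tilde X}{1+3\delta}-X_1\Big|^2\le\frac{1+\delta}{1+6\delta}+1+\delta\le2-\delta .$$

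Thus $\mu((1+3\delta)B_1)\ge\frac13$. By Lemma B.1, the third term of (5) is at most

$$N\,\mathbb P\big(\beta>\tfrac16N^{-1/2}\big)+K\max\big\{e^{-\epsilon q/(24\delta)},\,e^{-\epsilon d/8}\big\}.$$

The first summand is at most $C/N^2\le C/\lambda$, by a binomial tail bound. For the second, $\epsilon d\ge\lambda$ and

$$\epsilon q/\delta=\min\big(\lambda/\sqrt{C_1},\,4\sqrt{\lambda q}\big)\ge c\sqrt\lambda .$$

So it too is at most $C/\lambda$. ∎

## C. Proofs of Theorem 3.3 and Corollary 3.4

We show that the number of balls covering a fixed point is asymptotically Poisson.

**Cap estimates.** We have $f(x)=c_d(1-x^2)^{(d-3)/2}$ on $(-1,1)$, with $c_d\sim\sqrt{d/2\pi}$. Both $f$ and $F$ are log-concave for $d\ge3$. A coordinate multiplied by $\sqrt d$ is asymptotically normal, so $N\to\infty$ forces $dt^2\to\infty$.

Let $H=f/F$. For $0<x<1$, integrating $zf(z)$ gives

$$H(x)=\frac{(d-1)\,m(x)}{1-x^2},\qquad m(x)=\frac1{F(x)}\int_x^1zf(z)\,\mathrm dz .$$

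Since $H$ is nondecreasing, $x\le m(x)\le x+1/H(x)\le x+1/((d-1)x)$. Hence $H(x)\sim dx/(1-x^2)$ whenever $dx^2\to\infty$. In particular,

$$h=H(t)\sim\frac{dt}{1-t^2},\qquad h\,t(1-t)\to\infty.\tag{6}$$

For bounded $v$ and $x=t+v/h$, we have $x\sim t$ and $1-x^2\sim1-t^2$, so $H(x)\sim h$. Therefore, locally uniformly in $v$,

$$NF(t+v/h)\to e^{-v},\qquad Nf(t+v/h)/h\to e^{-v}.\tag{7}$$

**Reduction.** Assume $s_0\le1$. For $s>3$ we have $\Pi(s)=0$, and $b(s)/s\to-\infty$ uniformly. So consider $s\in[s_0,3]$, and fix a unit vector $y$. Let $a_i=1-r_i^2/2$, which is the $K$-th largest of the products $\langle X_i,X_j\rangle$, $j\neq i$. Put

$$v_i=h(\langle y,X_i\rangle-t),\qquad w_i=h(a_i-t).$$

Expanding the square shows that $sy\in B_i$ exactly when $w_i\le sv_i+b$, where $b=b(s)$. Let $Z$ count these indices, so that $\Pi(s)=\mathbb P(Z>0)$.

By passing to subsequences, we may assume that $s$ converges and that $b$ converges in $[-\infty,\infty]$. The count $Z$ is monotone in $b$. It therefore suffices to treat $b$ as a free parameter with a finite limit. We use $s,b$ for the limits as well. Let $Z_L$ count only the indices with $|v_i|\le L$.

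**Factorial moments.** Fix $n$ and condition on $v_1,\dots,v_n\in[-L,L]$. The components of $X_1,\dots,X_n$ orthogonal to $y$ have independent uniform directions. So for distinct $i,j\le n$,

$$\langle X_i,X_j\rangle=t^2+O(1/h)+O_{\mathbb P}\big((1-t^2)/\sqrt d\big)=t-(1+o_{\mathbb P}(1))\,t(1-t).$$

Index $i$ is counted exactly when fewer than $K$ other samples lie in the cap

$$T_i=\{x:\langle x,X_i\rangle>t+(sv_i+b)/h\}.$$

By (6), with probability tending to 1, $X_j\notin T_i$ and $|X_i+X_j|^2\le2+2t$ for all distinct $i,j\le n$. On this event, every $x\in T_i\cap T_j$ satisfies

$$\Big\langle x,\frac{X_i+X_j}{|X_i+X_j|}\Big\rangle\ge t\sqrt{\frac2{1+t}}-O(1/h)\ge t+\frac{t(1-t)}4-O(1/h).$$

By (6) and (7), these intersections have mass $o(1/N)$, while $Np_r(T_i)\to e^{-sv_i-b}$. So the numbers of remaining samples in the $n$ caps converge to independent Poisson variables with these means.

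Let $\xi$ have the Gamma$(K,1)$ law, so that $\mathbb P(\mathrm{Poisson}(z)<K)=\mathbb P(\xi>z)$. By (7) and bounded convergence, the $n$-th factorial moment of $Z_L$ tends to $\Lambda_L^n$, where

$$\Lambda_L=\int_{-L}^Le^{-v}\,\mathbb P(\xi>e^{-sv-b})\,\mathrm dv .$$

Hence $Z_L$ converges in law to Poisson$(\Lambda_L)$. As $L\to\infty$,

$$\Lambda_L\to\mathbb E(e^b\xi)^{1/s}=e^{b/s}\,\Gamma(K+1/s)/\Gamma(K).$$

**Removing the truncation.** The expected number of indices with $v_i>L$ tends to $e^{-L}$. By rotation invariance, $v_1$ and $w_1$ are independent. So the expected number of counted indices with $v_i<-L$ is at most

$$\mathbb E\Big[NF\Big(t-\frac{b-w_1}{sh}\Big);\ w_1\le b-sL\Big].\tag{8}$$

The function $\phi(u)=\log(NF(t-u/h))$ is concave and nondecreasing on $[0,\infty)$, with $\phi(0)=0$. For large $L$, on the event in (8) we have $0\le(b-w_1)/s\le(2/s_0)(-w_1)$. Hence the integrand is at most $W^{2/s_0}$, where $W=e^{\phi(-w_1)}=NF(a_1)$.

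Since $F(a_1)$ has the Beta$(K,N-K)$ law, each moment of $W$ is bounded. On the event in (8), $W\ge e^{sL-b}-o(1)$ by (7). So the upper limit of (8) tends to 0 as $L\to\infty$. This proves Theorem 3.3. ∎

**Proof of Corollary 3.4.** From $1/N=f(t)/h$ and (6),

$$N^{-1}\sim\frac{(1-t^2)^{(d-1)/2}}{t\sqrt{2\pi d}},\qquad\text{so}\qquad1-t^2\sim N^{-2/(d-1)} .$$

In (a), these relations give $t\sim\sqrt{2\log N/d}\to0$ and $h\sim\sqrt{2d\log N}$. Thus $s\to1$ and $b(s)\to-u$.

In (b), $2t-1\to s_\alpha$ and $h\to\infty$, so the sign of $(1-s)(s-s_\alpha)$ decides the limit.

For (c), put $J=h(1-t)^2\sim dt(1-t)/(1+t)$ and $z=\epsilon\sqrt h$. Then

$$b(1\mp\epsilon)=\pm z\sqrt J-z^2/2 .$$

If $dN^{-2/(d-1)}\to\infty$, then both $d(1-t)$ and $dt$ diverge, so $J\to\infty$. The choice $\epsilon=(1-t)/2$ gives the values $3J/8$ and $-5J/8$, so the asymmetry tends to 1.

If $dN^{-2/(d-1)}\to0$, then $J\to0$. Take any sequence of values $\epsilon\in(0,\frac12]$, and a subsequence along which $z\to z_0\in[0,\infty]$. If $z_0=\infty$, both values of $\Pi$ tend to 0. Otherwise $\epsilon\to0$, and both tend to $1-\exp(-Ke^{-z_0^2/2})$. ∎

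## D. Proof of Proposition 3.5

Put $q=\log N$, and fix $a$ with $2\kappa+2\sqrt2<a<2\sqrt3$. Since $q=o(d)$, we have $\max_i\big||X_i|^2/d-1\big|\to0$ in probability.

Take any sequence of points $x$ with $|x|^2\sim d$, and put $W=|X|^2-2\langle x,X\rangle-d$. As $\theta\to0$,

$$\log\mathbb Ee^{-\theta W}=\theta d-\frac d2\log(1+2\theta)+\frac{2\theta^2|x|^2}{1+2\theta}=(3+o(1))\,\theta^2d .$$

Take $\theta=z\sqrt{q/d}$ with $z\in\mathbb R$ fixed. The Gärtner–Ellis theorem, at speed $q$ and with limit function $3z^2$, gives

$$\mathbb P(W<-a\sqrt{qd})\ge N^{-a^2/12-o(1)} .$$

The sequence $x$ was arbitrary, so this bound holds uniformly over $|x|^2/d$ in any interval shrinking to 1. Since $a^2/12<1$, a binomial tail bound and a union bound show that, with probability tending to 1,

$$r_i^2-|X_i|^2\le d-a\sqrt{qd}\quad\text{for all }i.$$

An independent standard Gaussian $Y$ has $|Y|^2=d+O_{\mathbb P}(\sqrt d)$. With probability tending to 1, it also has $\max_i\langle Y,X_i\rangle\le|Y|\sqrt{2q}$. For $s=1-\kappa\sqrt{q/d}$ we obtain

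$$\min_i\big(|sY-X_i|^2-|X_i|^2\big)\ge d-(2\kappa+2\sqrt2+o_{\mathbb P}(1))\sqrt{qd}.$$

So with probability tending to 1, no ball contains $sY$. ∎

## E. Proof of Proposition 4.1

We may assume $\log N\le cD$, since otherwise the bound is trivial. For $s\ge1+\epsilon$, the bound on symPrecision follows from Theorem 3.2.

Let $s\le1-\epsilon$, and write the generated samples as $sX_j'$. Apply Chebyshev's inequality to $|X_1'-X_j'|^2$ for $j=2,\dots,K+1$. Except with probability $C/(\epsilon^2D)$, the ball around $sX_1'$ has squared radius at most $2s^2(1+\epsilon/4)$. By Lemma A.1(iii), except with probability $CNe^{-c\epsilon^2D}$, all $i$ satisfy $|X_i-sX_1'|^2>(1+s^2)(1-\epsilon/4)$. Moreover,

$$(1+s^2)(1-\tfrac\epsilon4)-2s^2(1+\tfrac\epsilon4)=1-s^2-\tfrac\epsilon4(1+3s^2)\ge0 .$$

So outside these two events the ball contains no real sample. Therefore

$$\mathbb E\,\mathrm{cPrecision}\le\min\Big(1,\frac{C\log N}{\epsilon^2D}\Big)\le\frac C\epsilon\sqrt{\frac{\log N}D}.$$

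For symRecall, exchange the two distributions and note that $|1/s-1|\ge\epsilon/2$. ∎
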